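# Prony's problem with relative noise and its attainable accuracy for random nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods of Prony type recover the nodes $t_j$ and the coefficients $c_j$ of a sum
$$f(k)=\sum_{j=1}^m c_je^{-2\pi\iota\langle t_j,k\rangle},\qquad k\in\{-n,\dots,n+1\}^d .$$
We ask how accurately these parameters are determined when every value carries an adversarial *relative* error of at most $\varepsilon$. The moduli $|c_j|$ are fixed, and the nodes (for $d=1$ also the arguments of the $c_j$) are uniformly random. With $N=(n+1)^d$, we show that for small $\varepsilon$ the attainable error is, in probability, of order $\varepsilon N^{-\alpha}$ for coefficient ratios and $\varepsilon N^{-\alpha}/n$ for node differences. The exponent is $0$ if one modulus exceeds the sum of the others, and $1/2$ if each is smaller than the sum of the others. On the boundary it is $1/m$ for $m\ge3$ and $1$ for $m=2$, and for sums of real sinusoids it is $1$. The bounds match, apart from a logarithm for some sums with four terms. For the exponents $1/2$ and $1$ an algorithm based on the smallest sampling values attains the rate, with $\mathcal O(N\log N)$ operations for fixed $\varepsilon$. For $m\ge4$ the exponent $1/2$ remains valid, as $n\to\infty$, at every noise level $\varepsilon<1$.

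## 1 Introduction

For $s\in\mathbb T^d=\mathbb R^d/\mathbb Z^d$ let $E_s(k)=e^{-2\pi\iota\langle s,k\rangle}$, and let $\|s\|$ be the distance from $s$ to $\mathbb Z^d$ in the maximum norm. Prony's problem is to recover the distinct nodes $t_j$ and the nonzero coefficients $c_j$ of
$$f=\sum_{j=1}^m c_jE_{t_j},\qquad m\ge2, \tag{1}$$
from its values on $I=\{-n,\dots,n+1\}^d$. The matrix pencil method of [7] arranges these values in Toeplitz matrices of order $N=(n+1)^d$. It finds the nodes by an SVD and a simultaneous diagonalization, and the coefficients by linear least squares. Bosner [3] analyzed this method for data satisfying
$$|\tilde f(k)-f(k)|\le\varepsilon|f(k)|,\qquad k\in I, \tag{2}$$
and obtained forward errors proportional to $\varepsilon$. That analysis replaces (2) by bounds in the Frobenius norm. But (2) says more: a sampling value that happens to be small is known almost exactly. Our question is how much accuracy this information is worth.

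The optimal bounds known to us concern additive noise. For separated nodes and errors bounded by $\varepsilon$, Fannjiang and Li [8] proved that the minimax node error has order $\varepsilon/n$. Clustered nodes are treated by Diab and Batenkov [5]. The faster rate $n^{-1-d/2}$ is known, up to logarithms, for *random* noise, which can be averaged out [6, 8]. For $d=1$ it is the Cramér–Rao rate. Errors of type (2) can be biased, and for them these results give only $\varepsilon/n$.

One obstruction is immediate. If $|\kappa-1|+n\|s\|$ is a small multiple of $\varepsilon$, then $\kappa E_sf$ is admissible as $\tilde f$. So a common factor and a common shift cannot be found more accurately than under additive noise. We measure everything else. For $g=\sum_j c_j'E_{t_j'}$ put
$$\rho(g,f)=\min_\tau\max_{i,j}\left(\left|\frac{c'_{\tau(i)}c_j}{c'_{\tau(j)}c_i}-1\right|+n\big\|(t'_{\tau(i)}-t'_{\tau(j)})-(t_i-t_j)\big\|\right), \tag{3}$$
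where $\tau$ runs over permutations, and put $\rho=\infty$ if $g$ has fewer than $m$ terms. The sums $f$ and $g$ can produce the same data exactly when
$$|f-g|\le\varepsilon(|f|+|g|)\quad\text{on } I. \tag{4}$$
The *attainable accuracy* $R_n$ is the supremum of $\rho(g,f)$ over all $g$ with at most $m$ terms that satisfy (4). No separation or coefficient bound is imposed on $g$.

Throughout, the coefficients are fixed, $r_j=|c_j|$, and $\Delta=\sum_jr_j-2\max_jr_j$. In the *complex model* the nodes are independent and uniform on $\mathbb T^d$. In the *real model* $m=2p$, the nodes $t_1,\dots,t_p$ are independent and uniform, $t_{p+j}=-t_j$ and $c_{p+j}=\bar c_j$. If $d=1$, only the moduli are fixed, and the arguments of the free coefficients are also independent and uniform. There are five cases.

| Case | Model | Condition | $\alpha$ |
|---|---|---|---|
| A | complex | $\Delta<0$ | $0$ |
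| B | complex | $\Delta=0$, $m\ge3$ | $1/m$ |
| C | complex | $\Delta>0$ | $1/2$ |
| D | complex | $\Delta=0$, $m=2$ | $1$ |
| E | real | none | $1$ |

Cases C and E are called *exceptional* when $m=4$ and some sum $\pm r_1\pm r_2\pm r_3\pm r_4$ vanishes.

We prove that, for small $\varepsilon$, $R_n$ has order $\varepsilon N^{-\alpha}$ in probability, with a logarithmic gap in the exceptional cases (Theorem 1). In case C the node differences are therefore determined to order $\varepsilon n^{-1-d/2}$. This is the rate for random noise, although the errors are adversarial. For real sums the order is $\varepsilon n^{-1-d}$. A fast algorithm attains these rates in cases C, D and E (Theorem 2). In case C with $m\ge4$, the rate holds for large $n$ at every $\varepsilon<1$ (Theorem 3).

Two older ideas are related. The zero set of a trigonometric polynomial with known frequency support can determine its coefficients [11]. In quantization, estimates that respect all error bounds can beat linear averaging [14]. In our problem the frequencies are unknown, and the grid almost never contains a zero.

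The symbols $C$, $\mathcal O$, $\lesssim$ and $\asymp$ refer to constants that depend only on $d$ and $r_1,\dots,r_m$, unless stated otherwise.

## 2 Choice of the sampling values

Put $x(k)=(c_jE_{t_j}(k))_{j=1}^m$ and $F(x)=\sum_jx_j$, so that $f(k)=F(x(k))$. The vector $x(k)$ lies on the torus $\mathcal T=\{x:|x_j|=r_j\}$. In case E we add the conditions $x_{p+j}=\bar x_j$ to the definition of $\mathcal T$. Let $\mu$ be the uniform probability measure on $\mathcal T$.

To describe the sums near $f$, take $h=(a_j,b_j)_{j=2}^m\in(\mathbb C\times\mathbb R^d)^{m-1}$ with Euclidean norm $\|h\|\le1$, and set
$$\ell_j(y)=a_j-2\pi\iota\langle b_j,y\rangle,\qquad f_h(k)=x_1(k)+\sum_{j\ge2}x_j(k)e^{\ell_j(k/n)} .$$
For $\psi=\kappa E_s$ with $\kappa\neq0$ we have $\rho(\psi f_h,f)\lesssim\|h\|$. Conversely, every $g$ with small $\rho(g,f)$ has this form with $\|h\|\lesssim\rho(g,f)$. Uniformly on $I$,
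$$f_h(k)=f(k)+L_k(h)+\mathcal O(\|h\|^2),\qquad L_k(h)=\sum_{j\ge2}x_j(k)\ell_j(k/n). \tag{5}$$
We look for indices at which $f(k)$ is small and whose forms $L_k$ determine $h$.

### 2.1 Zeros on the torus

Let $Z=\{x\in\mathcal T:F(x)=0\}$. Its points are closed polygons with sides $r_j$. In case A there are none, and $|F|\ge|\Delta|$.

In case C we call a zero *regular* if its sides are not all parallel, so that $F:\mathcal T\to\mathbb C$ is a submersion there. In case D every zero is called regular, and in case E every zero with a nonreal coordinate. Near a regular zero, $Z$ is a submanifold of codimension $1/\alpha$. Since $F$ is Lipschitz, each neighborhood $O$ of such a zero satisfies, for some $c_O>0$,
$$\mu(O\cap\{|F|\le\eta\})\ge c_O\,\eta^{1/\alpha},\qquad 0<\eta\le1. \tag{6}$$

Next we find the complex linear span of the regular zeros. Let $e_j$ be the unit vectors of $\mathbb C^m$. In case C fix $i\ne j$, and let $S$ and $r_*$ be the sum and the maximum of the other moduli. The modulus of the sum of the other coordinates takes every value in $[\max(0,2r_*-S),S]$. Because $\Delta>0$, this interval meets $(|r_i-r_j|,r_i+r_j)$. For a value in both intervals, $x_i$ and $x_j$ close the polygon in two ways, by mirror-image triangles. The resulting zeros are regular and differ by a nonzero multiple of $e_i-e_j$.

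In case E the zeros with $x_j=\pm\iota r_j$ yield the vectors $e_j-e_{p+j}$. Zeros with small real parts then yield all $(u,u)$ with $u\in\mathbb R^p$ and $\sum u_j=0$. Case D is trivial. Hence, in cases C, D and E,
$$\operatorname{span}\{\text{regular zeros}\}=\Big\{x\in\mathbb C^m:\sum_jx_j=0\Big\}. \tag{7}$$

For a converse to (6) we use Esseen's inequality [13, Chapter 7]. A random vector $X\in\mathbb R^q$ with characteristic function $\varphi$ satisfies
$$\mathbb P(|X|\le\eta)\le C_q\,\eta^q\int_{|\xi|\le1/\eta}|\varphi(\xi)|\,d\xi .$$
For $X=F$, the function $\varphi$ is a product of Bessel functions $J_0$, each of size $\mathcal O((1+|\xi|)^{-1/2})$. In case C there are $m$ factors and $q=2$. In case E there are $m/2$ factors and $q=1$. So the integral is bounded for $m\ge5$ and logarithmic for $m=4$. In case C, if no signed sum of the $r_j$ vanishes, then $0$ is a regular value of $F$; this includes $m=3$. The case $m=2$ is a direct computation. Thus, in cases C, D and E,
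$$\mu(|F|\le\eta)\lesssim\eta^{1/\alpha},\qquad 0<\eta\le1, \tag{8}$$
with an additional factor $\log(2/\eta)$ in the exceptional cases.

In case B number the terms so that $r_1=\sum_{j\ge2}r_j$, and put $r=(r_2,\dots,r_m)$. Write $x_j=-(x_1/r_1)r_je^{\iota\phi_j}$ for $j\ge2$. Then $\phi$ is uniform on $(-\pi,\pi]^{m-1}$ and $|F|=|\sum_{j\ge2} r_j(e^{\iota\phi_j}-1)|$. The real part of this sum has modulus $\asymp\|\phi\|^2$, and its imaginary part is $\langle r,\phi\rangle+\mathcal O(\|\phi\|^3)$. Therefore
$$|F|\asymp\|\phi\|^2+|\langle r,\phi\rangle|. \tag{9}$$

### 2.2 Occurrence of small sampling values

For $k\ne0$ the vector $x(k)$ has law $\mu$. If $k$ and $k'$ are linearly independent, then $x(k)$ and $x(k')$ are independent, because $t\mapsto(\langle t,k\rangle,\langle t,k'\rangle)$ is a homomorphism of $\mathbb T^d$ onto $\mathbb T^2$. This device is standard in metric Diophantine approximation [12].

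Let $Y\subset(0,1)^d$ be a ball. For $d\ge2$ and large $n$, the set $nY$ contains at least $c_YN$ integer vectors with coprime coordinates, and any two of them are linearly independent. For $d=1$ the random arguments make all the $x(k)$ pairwise independent. Chebyshev's inequality gives, for every measurable $B\subset\mathcal T$,
$$\mathbb P\big(x(k)\notin B\text{ for all }k\in I\cap nY\big)\le\frac{C_Y}{N\mu(B)}. \tag{10}$$

Fix affinely independent points $y^{(0)},\dots,y^{(d)}\in(0,1)^d$. In cases C, D and E, choose regular zeros $x^{(1)},\dots,x^{(m-1)}$ that span the hyperplane (7). With their first coordinates deleted they form a basis of $\mathbb C^{m-1}$. Consequently
$$\max_{i,q}\Big|\sum_{j\ge2}x_j^{(i)}\ell_j(y^{(q)})\Big|\gtrsim\|h\| .$$
This remains true if each pair $(x^{(i)},y^{(q)})$ is moved within a small fixed neighborhood. Apply (6) and (10) to each of these finitely many neighborhoods. We obtain a constant $\sigma>0$ such that, for $0<\eta\le1$, with probability at least $1-C/(N\eta^{1/\alpha})$,
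$$\max_{k\in I:\ |f(k)|\le\eta}|L_k(h)|\ge\sigma\|h\|\quad\text{for all }h. \tag{11}$$

In case B let $v^{(1)}=0$, and let $v^{(2)},\dots,v^{(m-1)}$ be a basis of $r^\perp$. Put $\ell_0=\sum_{j\ge2}r_j\ell_j$ and $\|\ell_0\|=\max_q|\ell_0(y^{(q)})|$. The vector of ones completes the basis of $r^\perp$ to a basis of $\mathbb R^{m-1}$, so for $0<\theta\le1$
$$\max_{i,q}\Big|\ell_0(y^{(q)})+\iota\theta\sum_{j\ge2}r_jv^{(i)}_j\ell_j(y^{(q)})\Big|\gtrsim\|\ell_0\|+\theta\|h\| .$$
Suppose $\theta\le\theta_0$, $\|\phi-\theta v^{(i)}\|\le\theta_0\theta$ and $|y-y^{(q)}|\le\theta_0$. Then $\sum_{j\ge2} r_je^{\iota\phi_j}\ell_j(y)$ differs from the expression inside the modulus by $\mathcal O(\theta_0(\|\ell_0\|+\theta\|h\|))$. Fix $\theta_0$ so small that this error is absorbed.

The vectors $\phi$ as above that also satisfy $|\langle r,\phi\rangle|\le\theta^2$ form a set of measure $\gtrsim\theta^m$, and $|F|\lesssim\theta^2$ on it by (9). By (10), for $\theta\le\theta_0$, with probability at least $1-C/(N\theta^m)$,
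$$\max_{k\in I:\ |f(k)|\le C\theta^2}|L_k(h)|\ge\sigma\theta\|h\|\quad\text{for all }h. \tag{12}$$

## 3 Refinement algorithm

Inequality (11) suggests computing $h$ from the small sampling values alone. Those values say little about the common factor and shift, so we first estimate all parameters from all data, and then freeze the first term.

Both stages use the following procedure, for an index set $\mathcal K\subset I$ and a current approximation $g$. The unknowns are the real and imaginary parts of $\log c_j'$ and the coordinates of $nt_j'$, for the terms that are not frozen. Let $D$ be their number.

**Refine$(\mathcal K)$.** Form the real and imaginary parts of the equations $g(k)=\tilde f(k)$, $k\in\mathcal K$. Apply QR factorization with column pivoting to the transposed Jacobian at the current point. Keep the $D$ equations belonging to the pivots, and solve them by Newton's method.

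**Algorithm 1: Recovery from the smallest sampling values**

*Input:* $\tilde f$ on $I$, the number $m$, an integer $M\ge m$, a threshold $\vartheta$.
*Output:* a sum $g$ with $m$ terms.

1. By FFT, compute $\Pi(s)=(\#I)^{-1}\sum_{k\in I}\tilde f(k)\overline{E_s(k)}$ on the grid of mesh $1/(Mn)$.
2. For $j=1,\dots,m$, let $t'_j$ maximize $|\Pi|$ over the remaining grid points, put $c_j'=\Pi(t_j')$, and delete the grid points within $2M/n$ of $t_j'$.
3. Run Refine$(I)$ with no term frozen.
4. Freeze $c_1'$ and $t_1'$, and run Refine$(\{k\in I:|\tilde f(k)|\le\vartheta\})$.

Searching the periodogram and then applying Newton's method is a standard approach, see [10]. Lines 1–3 can be replaced by any method that delivers coefficients with error $\mathcal O(\varepsilon)$ and nodes with error $\mathcal O(\varepsilon/n)$. The gain in accuracy comes from line 4.

## 4 Numerical analysis

We assume exact arithmetic, and write $\|u\|_I$ for the root mean square of $u$ on $I$. Let $M\ge m$ be a constant. Each $t_i-t_j$ is uniform, so with probability at least $1-C/N$
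$$\|m(t_i-t_j)\|\ge4mM/n\quad\text{for all }i\ne j. \tag{13}$$
We work on this event. The nodes are then $4M/n$ apart, and $n\ge8m$.

Condition (13) also settles the numbering in (3). Suppose $\|t_j'-t_j\|\le1/n$ for all $j$, and a permutation $\tau$ makes all node terms in (3) at most $1$. The vectors $t_{\tau(j)}-t_j$ are then within $3/n$ of each other, and their sum is zero. So $\|m(t_{\tau(j)}-t_j)\|\le3m/n$, and $\tau$ is the identity.

### 4.1 A normwise bound

We need a stability estimate of a familiar kind, and include a short proof. Let $g$ have at most $m$ terms, put $\delta=\|g-f\|_I$, and fix $j$.

For any node $s$ there is a vector $v$, equal to $q$ times a coordinate vector with $1\le q\le n/(2m)$, such that
$$|E_{t_j}(v)-E_s(v)|\gtrsim\min(1,n\|s-t_j\|).$$
Indeed, take the coordinate in which $\|s-t_j\|$ is attained, and the largest allowed integer $q$ with $q\|s-t_j\|\le1/2$. The operator $u(k)\mapsto u(k+v)-E_s(v)u(k)$ annihilates $E_s$ and multiplies $E_{t_j}$ by $E_{t_j}(v)-E_s(v)$.

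Apply to $f-g$ these operators for all nodes of $g$ and for all $t_i$ with $i\ne j$. On $\{-n,\dots,0\}^d$ the result involves only values from $I$, so
$$\prod_a\min(1,n\|t'_a-t_j\|)\lesssim\delta .$$
If $\delta$ is below a constant $\delta_0$, every $t_j$ has a node of $g$ within $1/n$. By separation $g$ has exactly $m$ nodes, one near each $t_j$. After renumbering, the product bound says that $n\|t'_j-t_j\|\lesssim\delta$.

Now omit the operator belonging to $t_j'$. At some $k$ we get $|\lambda c_jE_{t_j}(k)-\lambda'c_j'E_{t'_j}(k)|\lesssim\delta$, where $|\lambda|\asymp1$ and $\lambda'=\lambda+\mathcal O(\delta)$. Hence
$$|c_j'-c_j|+n\|t_j'-t_j\|\lesssim\|g-f\|_I\qquad\text{whenever }\|g-f\|_I\le\delta_0. \tag{14}$$

### 4.2 Attainable accuracy for small noise

Let $1\le K\le N$, and let $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$.

*Upper bounds.* If $g$ satisfies (4), then $|g-f|\le2\varepsilon|f|/(1-\varepsilon)$. By (14), $g=\psi f_h$ with $\|h\|\lesssim\varepsilon$ and $|\psi-1|\lesssim\varepsilon$ on $I$. This settles case A. It also gives $|f_h-f|\lesssim\varepsilon|f|$, so by (5)
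$$|L_k(h)|\lesssim\varepsilon|f(k)|+\|h\|^2,\qquad k\in I. \tag{15}$$

In cases C, D and E use (11) with $\eta=(K/N)^\alpha$. It holds with probability at least $1-C/K$, and yields $\sigma\|h\|\lesssim\varepsilon\eta+\|h\|^2$. The last term is absorbed because $\|h\|\lesssim\varepsilon_0$. Thus $\|h\|\lesssim\varepsilon(K/N)^\alpha$.

In case B we may assume $(K/N)^{1/m}\le\theta_0$. Use (12) for all $\theta=2^{-i}\theta_0\ge(K/N)^{1/m}$. The failure probabilities sum to at most $C/K$. At each of these scales (15) gives
$$\sigma\theta\|h\|\le C_1(\varepsilon\theta^2+\|h\|^2).$$
Choose a constant $C_2\ge2C_1/\sigma$ with $\|h\|\le C_2\varepsilon\theta_0$, and let $\varepsilon_0\le\sigma/(4C_1C_2)$. Then $\|h\|\le2C_2\varepsilon\theta$ implies $\|h\|\le C_2\varepsilon\theta$. Induction over the scales gives $\|h\|\lesssim\varepsilon(K/N)^{1/m}$.

*Lower bounds.* Put $N'=N\log(eN)$ in the exceptional cases and $N'=N$ otherwise. We construct $g$ by moving nodes only, so that $g(0)=f(0)$.

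In cases C, D and E, (8) and a union bound show that, with probability at least $1-C/K$, we have $|f(k)|\gtrsim(KN')^{-\alpha}$ for all $k\in I\setminus\{0\}$. In case A this always holds. Move $t_1$ by $b/n$, and in case E also $t_{p+1}$ by $-b/n$. Then $|g-f|\lesssim|b|$. So (4) holds when $|b|$ is a small constant multiple of $\varepsilon(KN')^{-\alpha}$.

In case B move $t_2$ by $b/(nr_2)$ and $t_3$ by $-b/(nr_3)$. Since $|x_2/r_2-x_3/r_3|\lesssim\|\phi\|$, we get $|g-f|\lesssim|b|\,\|\phi\|+|b|^2$. Let $\theta=(KN)^{-1/m}$. By (9), the inequality $|F|\le\theta\|\phi\|+\theta^2$ forces $\|\phi\|\lesssim\theta$ and $|\langle r,\phi\rangle|\lesssim\theta^2$. It therefore defines a set of measure $\mathcal O(\theta^m)$. With probability at least $1-C/K$, no $x(k)$ with $k\in I\setminus\{0\}$ lies in this set. Then (4) holds when $|b|$ is a small constant multiple of $\varepsilon\theta$.

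In all cases $\rho(g,f)\gtrsim|b|$, by the remark after (13). We have proved the following.

**Theorem 1.** *In each of the cases A–E there are $\varepsilon_0,C>0$, depending only on $d$ and the moduli $r_j$, with the following property. For all $n\ge1$, $0<\varepsilon\le\varepsilon_0$ and $1\le K\le N$, with probability at least $1-C/K$,*
$$C^{-1}\varepsilon\,(KN')^{-\alpha}\le R_n\le C\varepsilon\,(K/N)^{\alpha}. \tag{16}$$
*Here $N'=N$, except that $N'=N\log(eN)$ in the exceptional cases.*

The lower bound applies to every method, even one that knows the coefficients. It comes from a fixed translation of the nodes, which preserves their law, and a method must err on one of the two sums that share the data. So its worst-case error is $\gtrsim\varepsilon(KN')^{-\alpha}$ with probability at least $1/2-C/K$.

In case E the differences include $t_j-t_{p+j}=2t_j$. Together with (14), this determines the nodes themselves to order $\varepsilon K/(nN)$.

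### 4.3 Error of the algorithm

Here we also allow an absolute error:
$$|\tilde f-f|\le\varepsilon|f|+\varepsilon',\qquad 0<\varepsilon\le\varepsilon_0,\quad0\le\varepsilon'\le\varepsilon_0. \tag{17}$$

Consider Refine for equations $\Phi_i(z)=0$, $z\in\mathbb R^D$, whose first and second derivatives are uniformly bounded near $0$. Suppose that
$$\max_i|\Phi_i'(0)z|\gtrsim\|z\|\ \text{ for all }z,\qquad\max_i|\Phi_i(0)|\le\zeta, \tag{18}$$
and that $\zeta$ and the starting point are sufficiently small. The first inequality then also holds at the starting point. Apply it to a unit vector orthogonal to the gradients selected so far. This shows that each of the $D$ pivots is $\gtrsim1$.

The selected Jacobian thus has bounded entries and a determinant of modulus $\gtrsim1$, so its inverse is bounded on a fixed ball about $0$. By the inverse function theorem the selected equations have a solution of norm $\mathcal O(\zeta)$, and Newton's method converges to it quadratically. None of the constants depends on the number of equations.

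For lines 1 and 2 we have $\Pi(s)=\sum_jc_j\mathcal D(s-t_j)+\mathcal O(\varepsilon_0)$, where the normalized Dirichlet kernel $\mathcal D$ satisfies
$$|\mathcal D(s)|\lesssim\frac1{n\|s\|},\qquad|\mathcal D(s)-1|\lesssim n\|s\|,\qquad1-|\mathcal D(s)|\gtrsim\min(1,n\|s\|)^2 .$$
Put $\omega=\varepsilon_0+1/M$. Within $M/n$ of $t_j$ we have $\Pi=c_j\mathcal D(\cdot-t_j)+\mathcal O(\omega)$, and outside these $m$ neighborhoods $\Pi=\mathcal O(\omega)$. For small $\omega$, each pass of line 2 therefore selects a point within $\mathcal O(\sqrt\omega/n)$ of a new node. It deletes the neighborhood of that node and leaves the others intact. The initial parameters have error $\mathcal O(\sqrt\omega)$, which is small enough if $M$ is large and $\varepsilon_0$ is small.

In line 3 place the origin at the true parameters. Differentiating (14), whose constants do not depend on $M$, gives (18) with $\zeta\lesssim\varepsilon+\varepsilon'$. The result is $\psi f_{h_0}$, with $\|h_0\|$ and $\max_I|\psi-1|$ both $\mathcal O(\varepsilon+\varepsilon')$.

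In line 4 the factor $\psi$ is fixed, and the equations are $\psi f_h=\tilde f$. Take $\eta=(K/N)^\alpha$ and $\vartheta=2\eta+\varepsilon'$. The index set contains every $k$ with $|f(k)|\le\eta$, so (11) gives the first part of (18). On this set $|f|\lesssim\eta+\varepsilon'$, and hence
$$|\psi f-\tilde f|\lesssim(\varepsilon+\varepsilon')(\eta+\varepsilon')+\varepsilon'\lesssim\varepsilon\eta+\varepsilon' .$$
This is the second part of (18).

The FFT costs $\mathcal O(N\log N)$ operations. The searches and the pivoting cost $\mathcal O(N)$. Finally, $\mathcal O(\log\log(N/\varepsilon))$ Newton steps of constant cost suffice, if an elementary function counts as one operation.

**Theorem 2.** *In cases C, D and E there are $M,\varepsilon_0,C$, depending only on $d$ and the moduli, with the following property. Let $1\le K\le N$ and $\vartheta=2(K/N)^\alpha+\varepsilon'$. With probability at least $1-C/K$, for all data satisfying (17), Algorithm 1 returns a sum $g$ with*
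$$\rho(g,f)\le C\big(\varepsilon(K/N)^\alpha+\varepsilon'\big)$$
*after $\mathcal O(N\log N+\log\log(1/\varepsilon))$ operations.*

### 4.4 Arbitrary noise level

For $\varepsilon$ near $1$ the estimate (14) is of no use, since the noise may be much larger than a whole term of $f$. We show that in case C with $m\ge4$ the set of polygons $Z$ is rigid enough to exclude all distant sums.

*Step 1: the Zariski closure of $Z$.* The set $Z$ is contained in
$$V=\Big\{x\in(\mathbb C^*)^m:\ \sum_jx_j=0,\ \sum_jr_j^2/x_j=0\Big\},$$
and we claim that it is Zariski dense there. Let $V_0$ be an irreducible component of $V$, so $\dim V_0\ge m-2$. Put $P=\sum_{j\le m-2}x_j$ and $Q=\sum_{j\le m-2}r_j^2/x_j$. Eliminating $x_m$ gives
$$Qx_{m-1}^2+(PQ+r_{m-1}^2-r_m^2)x_{m-1}+r_{m-1}^2P=0 .$$
So the projection of $V$ to the first $m-2$ coordinates is at most two-to-one where $(P,Q)\ne(0,0)$.

Suppose $P$ and $Q$ do not both vanish identically on $V_0$. Then $\dim V_0=m-2$, and the projection of $V_0$ contains a dense Zariski open set. Consider the points with $|x_j|=r_j$ for $j\le m-2$ and $|r_{m-1}-r_m|<|P|<r_{m-1}+r_m$. By Section 2.1 they form a nonempty open subset of a product of circles, which is Zariski dense. Each has two preimages in $Z$, so its whole fiber lies in $Z$. Thus $V_0\cap Z$ has a Zariski dense projection, and is dense in $V_0$.

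Otherwise $V_0$ lies in the irreducible set $\{P=0,\ x_{m-1}+x_m=0\}$ of dimension $m-2$, and equals it. Then $Q$ vanishes on the hyperplane $P=0$. For $m\ge5$ this is impossible, as one sees by letting $x_1$ alone tend to zero. So $m=4$, $r_1=r_2$ and $r_3=r_4$. Now $V_0\cap Z$ is a product of two circles in $V_0\cong(\mathbb C^*)^2$, and is again dense.

*Step 2: monomial maps between sets of polygons.* Following Bergman [2], let $\Sigma\subset\mathbb R^m/\mathbb R\mathbf 1$ be the closed set of all limits of $(\log|x_j|)_j/\lambda$, with $x\in V$ and $\lambda\to\infty$. We claim that
$$\Sigma=\{v:\ \max_jv_j\text{ and }\min_jv_j\text{ are each attained at least twice}\}. \tag{19}$$
In a vanishing sum the two largest terms are comparable, which gives one inclusion. For the other, by density and symmetry, it suffices to treat $v_1=v_2>v_3=v_4$ with all other $v_j$ strictly between. Put $x_1=\xi e^{\lambda v_1}$, $x_3=e^{\lambda v_3}/\xi'$, and $x_j=e^{\lambda v_j}$ otherwise. The equations of $V$ become $\xi+1=o(1)$ and $r_3^2\xi'+r_4^2=o(1)$, with errors that are holomorphic and uniformly small near $(-1,-r_4^2/r_3^2)$. The inverse function theorem gives solutions for large $\lambda$. This proves (19). In particular $\Sigma$ does not depend on the moduli.

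Let $\mathcal G$ be the group of automorphisms of the lattice $\mathbb Z^m/\mathbb Z\mathbf 1$ that preserve $\Sigma$. It permutes the subspaces $\{v_i=v_j,\ v_k=v_l\}$ with four distinct indices, since these are the spans of the maximal cones of $\Sigma$. Hence it permutes the finitely many rational lines among their intersections. These include the lines $\mathbb R(e_i+e_j)$, which span the space. Each line contains two primitive lattice vectors, so $\mathcal G$ is finite and preserves an inner product.

The coordinate permutations belong to $\mathcal G$ and act irreducibly, so this inner product is a multiple of the standard one. Thus $\mathcal G$ acts by isometries on the dual lattice $A_{m-1}=\{\nu\in\mathbb Z^m:\sum\nu_j=0\}$. Every isometry of that lattice is a permutation or the negative of one [4, Chapter 4].

Now take two sets of polygons with $m$ sides, both with $\Delta>0$. Suppose an invertible monomial map of $(\mathbb C^*)^m/\mathbb C^*$, followed by a scaling of the coordinates, takes one onto the other. By Step 1 it maps the corresponding varieties onto each other, so its exponent matrix belongs to $\mathcal G$. *The monomial map is therefore a permutation of the coordinates, possibly combined with inversion of all of them.*

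*Step 3: rigidity on a compact group.* Let $H$ be a compact abelian group. Let $w_1,\dots,w_m$ be multiplicatively independent characters of $H$, and let $u_1,\dots,u_q$ be distinct characters, with $q\le m$. Suppose that
$$F=\sum_j\gamma_jw_j,\quad|\gamma_j|=r_j,\qquad G=\sum_a\beta_au_a$$
satisfy $|F-G|\le\varepsilon(|F|+|G|)$ on $H$, with $\varepsilon<1$. We show that
$$G=\kappa\chi F\quad\text{for a constant }\kappa\ne0\text{ and a character }\chi. \tag{20}$$

The functions $F$ and $G$ have the same zeros, and $(\gamma_jw_j)_j$ is an open map of $H$ onto $\mathcal T$. Delete the terms with $\beta_a=0$. Let $\Lambda$ and $\Lambda'$ be the groups generated by the ratios $w_i/w_j$ and $u_a/u_b$, respectively.

If all $u_a$ agree at $z\in H$, then translation by $z$ preserves the common zero set. So $\sum_jw_j(z)x_j$ vanishes on $Z$, and by (7) all $w_j(z)$ agree. By duality $\Lambda\subset\Lambda'$. As $\Lambda\cong\mathbb Z^{m-1}$, we must have $q=m$, and the ratios $u_a/u_1$ generate $\Lambda'$ freely.

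Since $m\ge4$, the vector $(w_j/w_1)_j$ takes infinitely many values on the zero set. It is a function of $(u_a/u_1)_a$, so the latter does too. Moduli with $\Delta\le0$ admit at most one polygon up to rotation. Hence the moduli $|\beta_a|$ also have $\Delta>0$, and the argument of the previous paragraph gives $\Lambda'\subset\Lambda$.

The two families of ratios are thus bases of the same lattice, and Step 2 applies. After renumbering, either $u_j=\chi w_j$ for all $j$, or $u_j=\chi\bar w_j$ for all $j$. By (7), either $G=\kappa\chi F$ or $G=\kappa\chi\bar F$. Near a regular zero, $F$ takes every argument while $\chi$ is almost constant. In the second case $G/F$ would therefore come arbitrarily close to $-|\kappa|$, contrary to $|1-G/F|\le\varepsilon(1+|G/F|)$. This proves (20).

*Step 4: passage to the limit.* Fix $f$, and assume that its nodes have *no integer relation*: $\sum_j\nu_jt_j\ne0$ in $\mathbb T^d$ for all $\nu\in\mathbb Z^m\setminus\{0\}$. Let sums $g_n$ with at most $m$ terms satisfy (4) along a sequence $n\to\infty$. To prove $R_n\to0$, it suffices to find a subsequence with $\rho(g_n,f)\to0$. We pass to subsequences freely.

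Group the nodes of $g_n$ into $q\le m$ clusters of diameter $\mathcal O(1/n)$, such that $n$ times the distance between different clusters tends to infinity. Here the constants may depend on the sequence. Choose a node $s_{a,n}$ in each cluster, and write
$$g_n(k)=\sum_{a=1}^qP_{a,n}(k/n)E_{s_{a,n}}(k).$$
Each $P_{a,n}$ is an exponential sum on $\mathbb R^d$ with at most $m$ terms and convergent frequencies. In each variable it satisfies a monic differential equation of order $m$ with convergent constant coefficients. It is therefore a combination of products of fundamental solutions, which converge locally uniformly. The coefficients of this combination are its derivatives at $0$ of order less than $m$ in each variable.

Let $B_n$ be the largest modulus of all these derivatives. Then the $P_{a,n}/B_n$ converge to analytic functions, not all zero. The cross terms in $\|g_n/B_n\|_I^2$ tend to zero by summation by parts, so this quantity has a positive limit. By (4) the $g_n$ are uniformly bounded on $I$, hence $B_n$ is bounded. We may assume $P_{a,n}\to P_a$ locally uniformly.

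By a diagonal argument we may also assume that, for every $\nu\in\mathbb Z^{m+q}$, the sequence $n\delta_n(\nu)$ converges in $[0,\infty]$, where
$$\delta_n(\nu)=\Big\|\sum_j\nu_jt_j+\sum_a\nu_{m+a}s_{a,n}\Big\| .$$
The vectors with a finite limit form a group $\Gamma$. Let $H$ be its annihilator in the product of $m+q$ unit circles, and let $w_j,u_a$ be the coordinate characters. The $w_j$ are independent because the nodes have no integer relation. The $u_a$ are distinct by the definition of the clusters.

Choose integers $l_n=o(n)$ with $l_n\delta_n(\nu)\to\infty$ for each of the countably many $\nu\notin\Gamma$. Consider the points $((E_{t_j}(k))_j,(E_{s_{a,n}}(k))_a)$ with $k\in\{0,\dots,l_n\}^d$. The Fourier coefficients of their empirical measure tend to $1$ on $\Gamma$ and to $0$ elsewhere. So the measure converges to the Haar measure of $H$, and every point of $H$ is a limit of such points.

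Fix $y\in(-1,1)^d$ and put $k_n=\lfloor ny\rfloor$. Along a subsequence, $c_jE_{t_j}(k_n)\to\gamma_j$ and $P_a(y)E_{s_{a,n}}(k_n)\to\beta_a$. Inequality (4) at the points $k_n+k$ yields the hypothesis of Step 3. By (20) and the linear independence of characters, $q=m$, and after renumbering $u_j=\chi w_j$ and $\beta_j=\kappa\gamma_j$. The numbering does not depend on $y$, because $u_i/u_j=w_i/w_j$ and these characters are distinct for distinct pairs $i\ne j$.

Each cluster is therefore a single term, whose coefficient tends to some $c_j'\ne0$. The relation $u_j/u_1=w_j/w_1$ means that $(s_{j,n}-s_{1,n})-(t_j-t_1)=b_{j,n}/n$ with $b_{j,n}$ bounded. We may assume $b_{j,n}\to b_j$. Repeating the preceding paragraph for each $y$, we read $\beta_j/\beta_1=\gamma_j/\gamma_1$ as
$$\frac{c_j'c_1}{c_1'c_j}\,e^{-2\pi\iota\langle b_j,y\rangle}=1\qquad\text{for all }y\in(-1,1)^d .$$
Hence $b_j=0$ and $c'_j/c'_1=c_j/c_1$, that is, $\rho(g_n,f)\to0$.

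*Step 5: the rate.* Constants may now depend on $\varepsilon$. Random nodes almost surely have no integer relation, so $R_n\to0$ in probability. With probability $1-o(1)$, every $g$ satisfying (4) thus equals $\kappa E_sf_h$, with $\|h\|$ below any prescribed constant.

By (4), $|g|\asymp|f|$ on $I$. Section 4.1, applied to the zero sum, gives $\|f\|_I\gtrsim1$. Evaluation at a maximum of $|f|$ therefore gives $|\kappa|\asymp1$. So $|f_h-f|\lesssim|f|$ and (15) holds. As before, (11) yields $\|h\|\lesssim(K/N)^{1/2}$. The lower bound in Section 4.2 did not use the smallness of $\varepsilon$.

**Theorem 3.** *Let $m\ge4$, $\Delta>0$ and $0<\varepsilon<1$. For every sum (1) whose nodes have no integer relation, $R_n\to0$ as $n\to\infty$. In particular, for large $n$ no sum with fewer than $m$ terms can produce the same data. In the complex model, (16) holds with $\alpha=1/2$ and $1\le K\le N$ with probability at least $1-C/K-o(1)$. Here $C$ may also depend on $\varepsilon$, and the term $o(1)$ tends to zero as $n\to\infty$, independently of $K$.*

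## 5 Examples

The first example shows that a small unweighted residual does not give the accuracy of Theorem 1. Fix $f$ whose nodes have no integer relation, and fix $A\ge1$ and $0<\varepsilon<1$. For small $\delta>0$ put $g=f+\varepsilon\delta E_{t_1}$. Let $\tilde f=g$ where $|f|\ge\delta$, and $\tilde f=f$ elsewhere. These data satisfy (2), and
$$\|\tilde f-g\|_I\le\varepsilon\delta\sqrt{p_n},$$
where $p_n$ is the proportion of indices with $|f|<\delta$. By Weyl's equidistribution criterion $\limsup p_n\le\mu(|F|\le\delta)$, which tends to zero with $\delta$.

Let $\hat g$ have at most $m$ terms, and let its residual $\|\hat g-\tilde f\|_I$ be at most $A$ times the infimum over such sums. Then $\|\hat g-g\|_I\le(A+1)\varepsilon\delta\sqrt{p_n}$. Fix $\delta$ small in terms of $A$, and apply (14) with $g$ in place of $f$. For large $n$, the parameters of $\hat g$ differ from those of $g$ by a small fraction of $\varepsilon\delta$. Therefore
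$$\rho(\hat g,f)\gtrsim\varepsilon\delta\quad\text{for all large }n .$$
The same proof applies to the linear least squares step of [3, 7], even when that step is given the exact nodes.

The second example shows that some condition on the nodes is needed. The test problems of [3] have $c_j=(1+\iota)j$ and nodes in arithmetic progression, so
$$f=(1+\iota)E_{t_1}\sum_{j=1}^mjw^{j-1},\qquad w=E_{t_2-t_1}.$$
Since $(1-w)\sum_jjw^{j-1}=1+w+\dots+w^{m-1}-mw^m$, the polynomial $\sum_jjw^{j-1}$ has no zero on the unit circle. This is an instance of the Eneström–Kakeya theorem [1]. Thus $|f|$ is bounded below. As in case A, a single node can be moved by a constant multiple of $\varepsilon/n$ without violating (4), although $\Delta>0$ for $m\ge4$.

The third example shows that Theorem 3 fails for $m=3$. Its signs are suggested by the Harnack curves of the dimer model [9]. For $|x|=|y|=1$ let
$$F=1+x+\sqrt2\,y,\qquad G=\sqrt2+y-xy .$$
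Both vanish at the two points $x=\pm\iota$, $y=-(1+x)/\sqrt2$. For $a,b\ge0$ with $a+b=1$, write $aF+bG=U(x)+W(x)y$. Expansion gives
$$|U|^2-|W|^2=2(a^2+2\sqrt2\,ab+b^2)\operatorname{Re}x .$$
So $|aF+bG|\gtrsim|\operatorname{Re}x|$. Since also $|W(\pm\iota)|\gtrsim1$, the modulus $|aF+bG|$ is at least a constant times the distance to the two common zeros. Hence $|aF+bG|\gtrsim|F|+|G|$, uniformly in $a$ and $b$. The segment from $F$ to $G$ thus keeps a proportional distance from the origin, and $|F-G|\le\varepsilon(|F|+|G|)$ for some $\varepsilon<1$.

Substitute $x=E_{t_2-t_1}$ and $y=E_{t_3-t_1}$, and multiply by $E_{t_1}$. We obtain two sums with three terms that satisfy (4) for every $n$. Their sets of node differences are different whenever $t_1,t_2,t_3$ have no integer relation.

## 6 Conclusion

For random nodes and small relative errors, we determined the accuracy with which Prony's problem fixes coefficient ratios and node differences. For complex sums it is governed by the polygon inequality for the moduli of the coefficients. When the inequality is strict, the smallest sampling values improve the usual accuracy by the factor $N^{-1/2}$, and one pivoted Newton refinement realizes the improvement. For real sums the factor is $N^{-1}$. For complex sums with a strict inequality and at least four terms, the rate survives asymptotically at any relative noise level below one.

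We have not tracked the dependence of the constants on $m$, nor closed the logarithmic gap in the exceptional cases. The proof of Theorem 3 gives no explicit sample size. The analysis of Algorithm 1 covers neither case B nor large noise, and we report no numerical experiments.
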